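# THE EXACT MINIMAX ERROR OF 1-BIT RANK-1 SENSING OF POSITIVE SEMI-DEFINITE MATRICES OF GROWING, SUBLINEAR RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately an $n\times n$ positive semi-definite (PSD) matrix of unit Frobenius norm and rank at most $r$ can be recovered from the signs of $m$ Gaussian rank-1 measurements, when $r\to\infty$, $r/n\to0$ and $m/(nr)\to\alpha\in(0,\infty)$. Gaussian noise and random bit flips of known levels are allowed. The minimax mean squared error converges to the root of a scalar equation, and a polynomial-time estimator attains it up to any fixed tolerance. For error-free bits, the limit equals the error of the zero estimate exactly when $\alpha\le\pi/4$, and its square root is asymptotic to $1.387\ldots/\alpha$ for large $\alpha$. For matrices whose spectral norm tends to zero, we also find the optimal error for each individual spectrum and attain it without knowing the spectrum. The main tool is a conditioning lemma that gives an exact analysis of message passing with rank-1 measurements.

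***Index Terms***— 1-bit compressed sensing, rank-1 measurements, low-rank matrix recovery, minimax risk, approximate message passing

## 1. INTRODUCTION

1-bit compressed sensing [2] keeps only the sign of each linear measurement. For dense Gaussian measurements its theory is well developed. The optimal error is known up to logarithmic factors for sparse vectors and low-rank matrices [3, 4]. It is known exactly, in the high-dimensional limit, for vectors with i.i.d. entries [5, 6]. When the unknown is a covariance matrix $\Sigma$, a rank-1 measurement $a^T\Sigma b$ is far cheaper than a dense one, since it needs only two inner products per data sample.

Wang, Wang, Zhang and Long [1] studied the signs of such measurements and related them to the energy comparisons of Chi and Fu [7]. For a closed-form estimator and condition number $\kappa$, they give the error bound $\mathcal O(\sqrt{nr\log(n)/m})+\mathcal O(\kappa^{10}/r)$. Their observation that the bias fades as the rank grows is our starting point. Their bound gives no information when $m$ is proportional to $nr$, and it leaves the best possible error open.

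The closest exact results concern a different regime. Maillard et al. [8] predicted, and Xu et al. [9] proved, a formula for the Bayes error of matrix sensing. The theorem in [9] covers nonlinear channels and rank-1 measurements. It assumes $r\asymp n$, $m\asymp n^2$ and a known prior, and it does not concern efficient estimators.

In this paper, we solve the problem for $1\ll r\ll n$ and $m\sim\alpha nr$, where the number of bits is a vanishing fraction of the number of entries. For the sign quantizer, with or without Gaussian noise and bit flips of known levels, the minimax squared error over all unit-norm PSD matrices of rank at most $r$ tends to the solution $\varepsilon_\alpha\in(0,1]$ of

$$\varepsilon=1-\Big(1-\frac1{2\alpha J(\varepsilon)}\Big)_+^2. \tag{1}$$

Here $J$ is an explicit Fisher information (Theorem 2). No bound on the condition number is needed, and the rank may grow arbitrarily slowly. If in addition $\|\Sigma\|\to0$, Theorem 1 gives the optimal error for every spectrum. It holds for every known quantizer that is correlated with its input and satisfies a monotonicity condition.

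The estimator is an approximate message passing (AMP) iteration [10] with eigenvalue shrinkage, as in [8, 11]. The usual analysis of AMP [12, 13] needs an i.i.d. Gaussian matrix with proportional dimensions, and both requirements fail here. Nguyen, Lu and Sen [14] study universality of AMP for quadratic measurements $a^TXa$; we do not use their results. Instead we condition on the vectors $b_k$, as [1] does to compute a mean, and combine this with Bolthausen's conditioning method [12] in a resampling form (compare [15]). The lower bound adapts the area argument of Deshpande and Montanari [16].

*Notations:* $g$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi$. We write $x_+=\max(x,0)$ and $\operatorname{sym}M=(M+M^T)/2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The set $\mathcal B$ consists of the $n\times n$ matrices of rank at most $r$ and Frobenius norm at most 1. The norm $\|Y\|_{(r)}=\sup_{H\in\mathcal B}\langle Y,H\rangle$ is the $\ell_2$ norm of the top $r$ singular values. On $\mathbb R^m$ we use the normalized quantities $\langle u,v\rangle=\frac1m\sum u_kv_k$ and $|u|_q=(\frac1m\sum|u_k|^q)^{1/q}$. A *noise matrix* is $Z=\operatorname{sym}(\Gamma)/\sqrt m$, where $\Gamma$ is $n\times n$ with i.i.d. standard Gaussian entries. Limits of random quantities are in probability.

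## 2. MEASUREMENT MODEL AND ESTIMATOR

Let $\Sigma=Q\Lambda Q^T\succeq0$ have rank at most $r$, leading eigenvalues $\lambda_1\ge\dots\ge\lambda_r\ge0$, and $\|\Sigma\|_F=1$. Let $a_k,b_k\sim\mathcal N(0,I_n)$ be independent, and stack them as the rows of $A,B\in\mathbb R^{m\times n}$. Given these, the bits $y_k\in\{\pm1\}$ are independent with means

$$\theta(a_k^T\Sigma b_k),\qquad k=1,\dots,m. \tag{2}$$

The measurable function $\theta:\mathbb R\to[-1,1]$ is fixed and known, and $\mu=\mathbb E[\theta(g)g]\ne0$. The measurement operator on symmetric matrices and its adjoint are

$$\mathcal WX=(a_k^TXb_k)_{k\le m},\qquad \mathcal W^*u=\tfrac1m\operatorname{sym}(A^TB_u),\qquad B_u=\operatorname{diag}(u)B .$$

Throughout,

$$r\to\infty,\qquad r/n\to0,\qquad m/(nr)\to\alpha\in(0,\infty). \tag{3}$$

Fix a sequence $\rho\to0$ with $\rho\ge r^{-1/2}$, and let $\mathcal P$ be the set of matrices $\Sigma$ as above with $\|\Sigma\|\le\rho$. It contains those of rank $r$ and condition number at most $\rho\sqrt r$.

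For $\varepsilon\in(0,1]$, let $V\sim\mathcal N(0,1-\varepsilon)$ and $V'\sim\mathcal N(0,\varepsilon)$ be independent, and let $y$ be a bit with mean $\theta(V+V')$. Put $\theta_\varepsilon(v)=\mathbb E\,\theta(v+V')\in(-1,1)$ and

$$J(\varepsilon)=\mathbb E\frac{\theta_\varepsilon'(V)^2}{1-\theta_\varepsilon(V)^2}. \tag{4}$$

Optimality will be proved under the following condition, which Section 4 verifies for the standard quantizers.

**(M)** The function $\varepsilon J(\varepsilon)$ is nondecreasing on $(0,1]$.

Under (M), Lemma 2 shows that there is a unique solution $\varepsilon(\Sigma)\in(0,1]$ of

$$\varepsilon=1-\sum_{\lambda_i>0}\Big(\lambda_i-\frac{n}{2mJ(\varepsilon)\lambda_i}\Big)_+^2. \tag{5}$$

The estimator uses a bounded version of the score function. For $\eta>0$, set $w_\varepsilon=\theta'_\varepsilon/(1+\eta-\theta_\varepsilon^2)$ and

$$c_\varepsilon=\frac{\mathbb E[w_\varepsilon\theta_\varepsilon']}{\mathbb E[w_\varepsilon^2(1-\theta_\varepsilon^2)]},\quad J_\eta(\varepsilon)=c_\varepsilon\mathbb E[w_\varepsilon\theta_\varepsilon'],\quad \ell_\varepsilon(v,y)=c_\varepsilon w_\varepsilon(v)(y-\theta_\varepsilon(v)), \tag{6}$$

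where the functions inside the expectations are evaluated at $V$. For symmetric $Y$ with eigenvalues $x_1\ge x_2\ge\cdots$ and eigenvectors $v_i$, define

$$\mathcal F_\gamma(Y)=\sum_{i\le r}\Big((x_i)_+^2-\frac{2n}{m\gamma}\Big)_+^{1/2}v_iv_i^T .$$

The proof of the lower bound will use an extra observation $R_s=s\Sigma+\sqrt sZ_0$, where $s\ge0$ and $Z_0$ is an independent noise matrix, so we include it here. Start from $X^0=0$ and $z^0=0$. With $\hat\varepsilon_t=1-\|X^t\|_F^2$ and $\hat J_t=J_\eta(\hat\varepsilon_t)$, iterate

$$\begin{aligned}u^t_k&=\ell_{\hat\varepsilon_t}(z_k^t,y_k),\\ Y^t&=(\hat J_tX^t+\mathcal W^*u^t+R_s)/(\hat J_t+s),\\ X^{t+1}&=\mathcal F_{\hat J_t+s}(Y^t),\\ z^{t+1}&=\mathcal WX^{t+1}-\langle Y^t-X^{t+1},X^{t+1}\rangle\,u^t.\end{aligned} \tag{7}$$

The iterates are frozen if $\hat\varepsilon_t\le0$.

The estimator $\hat X$ has parameters $\eta>0$, $T\ge1$ and $\delta\in(0,1)$. It runs (7) with $s=0$ until $t=T$ or $\hat\varepsilon_t\le\delta$. It then takes the iterate with the smallest $\hat\varepsilon_t$ and projects it onto the unit Frobenius ball. Each iteration needs one eigendecomposition, $\mathcal O(mn^2)$ arithmetic operations and $\mathcal O(m)$ evaluations of the scalar functions in (6).

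## 3. ERROR ANALYSIS

We treat the scalar equations first, then the shrinkage step, and then the measurement operator. Gaussian and spherical concentration, Bernstein's inequality and the standard norm bounds for Gaussian matrices are used as in [17].

Let $h(x)$ be the entropy of a $\pm1$ variable with mean $x$, and put $K(\varepsilon)=\mathbb E\,h(\theta_\varepsilon(V))-\mathbb E\,h(\theta(g))$.

**Lemma 1.** *(i) $J$ and $J_\eta$ are continuous, $0<J_\eta\le J$, and $\mu^2\le J(\varepsilon)\le1/\varepsilon$. As $\eta\downarrow0$, $J_\eta\to J$ uniformly on compact subsets of $(0,1]$.*

*(ii) The variable $u=\ell_\varepsilon(V,y)$ satisfies $\mathbb E[u|V]=0$, $\mathbb E[uV']=\varepsilon J_\eta(\varepsilon)$ and $\mathbb E[u^2]=J_\eta(\varepsilon)$.*

*(iii) $K(\varepsilon)=\frac12\int_0^\varepsilon J$. In particular, (M) implies $\varepsilon J(\varepsilon)\to0$ as $\varepsilon\to0$.*

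*Proof.* We have $\operatorname{Cov}(y,V'|V)=\varepsilon\theta_\varepsilon'(V)$ and $\operatorname{Var}(y|V)=1-\theta_\varepsilon(V)^2$. This gives (ii). By Cauchy–Schwarz it also bounds the integrand of (4) by $1/\varepsilon$, and continuity follows by dominated convergence. Since $\mathbb E\,\theta_\varepsilon'(V)=\mu$, we get $J\ge\mu^2$ and $\mathbb E[w_\varepsilon\theta_\varepsilon']>0$. Next, $c_\varepsilon\ge1$ and Cauchy–Schwarz give $\mathbb E[w_\varepsilon\theta'_\varepsilon]\le J_\eta\le J$. The left side increases to $J$ as $\eta\downarrow0$, so Dini's theorem completes (i).

For (iii), let $W_q$ be a Brownian motion. The martingale $\theta_{1-q}(W_q)$ has differential $\theta'_{1-q}(W_q)\,dW_q$ and tends to $\theta(W_1)$ as $q\to1$. Since $h$ is bounded and $h''(x)=-1/(1-x^2)$, Itô's formula shows that $\mathbb E\,h(\theta_{1-q}(W_q))$ has derivative $-J(1-q)/2$. Integrating gives the identity. Hence $J$ is integrable, which implies the last claim. □

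Let $\psi(x)=x$ for $0\le x\le1/2$ and $\psi(x)=1-1/(4x)$ for $x>1/2$. This function is concave and strictly increasing. For a probability measure $\nu$ on $[0,\infty)$ with mean at most $\alpha$, define

$$D(\gamma)=\frac1{\alpha\gamma}\int\psi(\gamma x)\,\nu(dx). \tag{8}$$

Then $D$ is nonincreasing and $D(\gamma)\le\min(1,1/(\alpha\gamma))$. We call $\nu$ *degenerate* if it is the point mass at zero. Otherwise $\gamma D(\gamma)$ is positive and strictly increasing.

Let $\nu_n$ be the empirical law of $m\lambda_i^2/n$, $i\le r$. With $\nu_n$ and $m/(nr)$ in place of $\nu$ and $\alpha$, (8) equals $1-\sum_i(\lambda_i-n/(2m\gamma\lambda_i))_+^2$. The measures $\nu_n$ have bounded means, so every sequence of matrices has a subsequence along which $\nu_n\to\nu$ weakly.

**Lemma 2.** *Assume (M), and let $\beta>0$, $s\ge0$.*

*(i) There is $\varepsilon(\beta,s)\in[0,1]$ such that $\varepsilon-D(s+\beta J(\varepsilon))$ has the sign of $\varepsilon-\varepsilon(\beta,s)$ for all $\varepsilon\in(0,1]$. It is continuous in $(\alpha,\nu,\beta,s)$ and vanishes only for degenerate $\nu$.*

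*(ii) For nondegenerate $\nu$, $\gamma(\beta,s)=s+\beta J(\varepsilon(\beta,s))$ is nondecreasing in both arguments. Also $\gamma(\beta,0)\to0$ as $\beta\to0$, and $\gamma(1,s)/s\to1$ as $s\to\infty$.*

*(iii) For $\delta>0$ there are $\eta$ and $T$, independent of $\nu$, such that the recursion $\varepsilon_0=1$, $\varepsilon_{t+1}=D(s+\beta J_\eta(\varepsilon_t))$ reaches $\varepsilon_t\le\varepsilon(\beta,s)+\delta$ for some $t\le T$.*

*Proof.* For degenerate $\nu$, take $\varepsilon(\beta,s)=0$. Otherwise consider, for $\gamma>s$, the equation

$$(1-s/\gamma)\,\gamma D(\gamma)=\beta D(\gamma)J(D(\gamma)). \tag{9}$$

Its left side increases strictly from 0. Its right side is positive, nonincreasing, at most $\beta$, and tends to 0. So there is a unique root $\gamma_*$, and the properties in (ii) can be read from (9). Set $\varepsilon_*=D(\gamma_*)$.

Let $\varepsilon>\varepsilon_*$ and $\gamma=s+\beta J(\varepsilon)$. If $D(\gamma)\ge\varepsilon$, then $\gamma<\gamma_*$ and

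$$\beta\varepsilon J(\varepsilon)\le(\gamma-s)D(\gamma)<(\gamma_*-s)D(\gamma_*)=\beta\varepsilon_*J(\varepsilon_*),$$

which contradicts (M). The case $\varepsilon<\varepsilon_*$ is symmetric. This proves the sign property, and continuity follows from it.

For (iii), the pairs $(\nu,\varepsilon)$ with $\varepsilon(\beta,s)+\delta\le\varepsilon\le1$ form a compact set. On it, $\varepsilon-D(s+\beta J(\varepsilon))\ge2c$ for some $c>0$. Monotonicity of $\gamma D(\gamma)$ gives $D(s+\beta J_\eta)\le(J/J_\eta)D(s+\beta J)$. Choose $\eta$ so that $J/J_\eta\le1+c$ on $[\delta,1]$. Then $\varepsilon_t$ decreases by at least $c$ per step until it reaches the target. □

The formulas in the next lemma are known for fixed rank [18], and denoising at sublinear rank is studied in [19]. We give a direct proof, together with the stability property that the iteration needs.

**Lemma 3.** *Let $\Sigma\in\mathcal P$ with $\nu_n\to\nu$. Let $\gamma>0$, let $Z$ be a noise matrix, and put $\tilde Y=\Sigma+\gamma^{-1/2}Z$ and $\tilde X=\mathcal F_\gamma(\tilde Y)$.*

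*(i) $\|\tilde X\|\to0$, and both $\|\tilde X\|_F^2$ and $\langle\tilde X,\Sigma\rangle$ tend to $1-D(\gamma)$.*

*(ii) If $Q$ is Haar distributed, then $\mathbb E\|\Sigma-\mathbb E[\Sigma|\tilde Y]\|_F^2\ge D(\gamma)-o(1)$.*

*(iii) If $\|Y-\tilde Y\|_{(r)}\to0$ and $\hat\gamma\to\gamma$, then $\|\mathcal F_{\hat\gamma}(Y)-\tilde X\|_F\to0$.*

*(iv) Let $\tilde X'$ be defined in the same way from $\gamma'$ and $Z'$, where $Z,Z'$ are fixed linear combinations of finitely many independent noise matrices. Then $\langle\tilde X,\tilde X'\rangle$ converges to a constant along a subsequence.*

*Proof.* Put $\tau^2=n/(2m\gamma)\asymp1/r$ and write $\tilde Y/\tau=M+G$ with $M=\Sigma/\tau$. Then $G$ is a Gaussian orthogonal matrix with $\|G\|\to2$, whose spectral distribution tends to the semicircle law $\mathrm{sc}$ on $[-2,2]$. In particular $\|\tilde X\|\le\|\tilde Y\|\to0$.

Let $f(x)=(x_+^2-4)_+^{1/2}$. Fix $\zeta\in(0,1)$ and let $f_\zeta=(f-f(2+\zeta))_+$. This function is Lipschitz, vanishes below $2+\zeta$, and is within $3\sqrt\zeta$ of $f$. We work on the event $\|G\|\le2+\zeta/2$.

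For any continuous $F$ on $[-2-\zeta/2,2+\zeta/2]$,

$$\sup\Big\{\Big|w^TF(G)w-\int F\,d\mathrm{sc}\Big|:\ w\in\operatorname{range}\Sigma,\ \|w\|=1\Big\}\to0. \tag{10}$$

Indeed, by orthogonal invariance and concentration on the sphere, a fixed deviation of $w^TF(G)w$ from $\operatorname{tr}F(G)/n$ has probability at most $2e^{-cn}$. A net of $9^r=e^{o(n)}$ vectors suffices. The convergence is then uniform over relatively compact families of functions $F$.

Let $(x_i,v_i)$ be the eigenpairs of $M+G$, in decreasing order. For $x\ge2+\zeta$, put $\omega(x)=\int(x-q)^{-1}\mathrm{sc}(dq)=(x-f(x))/2$. By Sylvester's law of inertia, $x_i>x$ if and only if the $i$th eigenvalue of $M^{1/2}(x-G)^{-1}M^{1/2}$ exceeds 1. By (10) with $F(q)=x/(x-q)$, that eigenvalue is $(1+o_P(1))\omega(x)t_i$, where $t_i=\lambda_i/\tau$, uniformly in $x$ and $i$.

Let $\chi(t)=t+1/t$ for $t\ge1$ and $\chi(t)=2$ otherwise. Since $t\omega(x)>1$ is equivalent to $\chi(t)>x$, we obtain $|f_\zeta(x_i)-f_\zeta(\chi(t_i))|\le o_P(1)t_i$. Also $f(\chi(t))=(t-1/t)_+$. Letting $\zeta\to0$ gives $\|\tilde X\|_F^2\to1-D(\gamma)$.

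Now take any eigenpair $(x,v)$, and put $w=Mv=(x-G)v\in\operatorname{range}\Sigma$. If $x>2+\zeta$, its index is at most $r$, and (10) gives

$$v^TMv=\frac{w^T(x-G)^{-1}w}{w^T(x-G)^{-2}w}=(1+o_P(1))\frac{\omega(x)}{-\omega'(x)}=(1+o_P(1))f(x).$$

Otherwise $|x|\le2+\zeta$, because $M\succeq0$. The semicircle law has mass at least $c\zeta^{3/2}$ within $2\zeta$ of $x$, so with probability tending to one, for all such pairs,

$$1\ge w^T\big((x-G)^2+\zeta^2\big)^{-1}w\ge c'\zeta^{-1/2}\|w\|^2 .$$

These pairs therefore contribute at most $C\zeta^{1/4}\tau^2\operatorname{tr}M=\mathcal O(\zeta^{1/4})$ to $\sum_i(v_i^T\Sigma v_i)^2$. They contribute $\mathcal O(\zeta)$ to $\|\tilde X\|_F^2$. Letting $\zeta\to0$, we conclude that

$$\|\tilde X-\Sigma^\circ\|_F\to0,\qquad\Sigma^\circ=\sum_{i\le n}(v_i^T\Sigma v_i)v_iv_i^T .$$

The matrix $\Sigma^\circ$ is the orthogonal projection of $\Sigma$ onto the matrices that are diagonal in the basis $(v_i)$. Hence $\langle\tilde X,\Sigma\rangle=\langle\tilde X,\Sigma^\circ\rangle$, and (i) follows.

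In (ii), the posterior is invariant under conjugation by each reflection $I-2v_iv_i^T$. Its mean is thus diagonal in this basis, and has squared error at least $1-\|\Sigma^\circ\|_F^2\to D(\gamma)$.

For symmetric matrices $Y_1,Y_2$ with eigenpairs $(x_i,v_i)$ and $(x'_j,v'_j)$,

$$\begin{aligned}\|f_\zeta(Y_1)-f_\zeta(Y_2)\|_F^2&=\sum_{i,j}(f_\zeta(x_i)-f_\zeta(x'_j))^2(v_i^Tv_j')^2\\&\le C_\zeta\sum_{\max(x_i,x'_j)>2+\zeta}\big(v_i^T(Y_1-Y_2)v'_j\big)^2.\end{aligned} \tag{11}$$

For (iii), take $Y_1=M+G$ and $Y_2=Y/\hat\tau$ with $\hat\tau^2=n/(2m\hat\gamma)$. Since $\|\tilde Y\|_{(r)}=O_P(1)$, we have $\|Y_1-Y_2\|_{(r)}=o_P(\sqrt r)$. The $r$th singular value of $Y_1-Y_2$ is therefore $o_P(1)$. By Weyl's inequality, with probability tending to one, $Y_2$ has at most $2r$ eigenvalues above $2+\zeta$. So (11) is at most $4C_\zeta\|Y_1-Y_2\|_{(r)}^2=o_P(r)$.

Because $f_\zeta(Y_1)$ has rank at most $r$, truncating $f_\zeta(Y_2)$ to its top $r$ eigenvalues changes it by $o_P(\sqrt r)$. Replacing $f_\zeta$ by $f$ on $r$ eigenvalues costs at most $3\sqrt{\zeta r}$. Multiplying by $\tau$ and letting $\zeta\to0$ proves (iii).

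Finally, (11) shows that $f_\zeta$ is Lipschitz in the Frobenius norm. By Gaussian concentration, $\|\tau f_\zeta(\tilde Y/\tau)-\tau'f_\zeta(\tilde Y'/\tau')\|_F$ has variance $\mathcal O(1/m)$. It is within $\mathcal O(\sqrt\zeta)$ of $\|\tilde X-\tilde X'\|_F$, so the latter concentrates around its median. Together with (i), this gives (iv). □

For a linear map $\mathcal A$ from symmetric matrices to $\mathbb R^m$, put

$$\|\mathcal A\|_{\mathcal B}=\sup_{H=H^T\in\mathcal B}|\mathcal AH|_1=\sup_{|v|_\infty\le1}\|\mathcal A^*v\|_{(r)} .$$

We write $\mathcal A\simeq\mathcal A'$ if $\|\mathcal A-\mathcal A'\|_{\mathcal B}\to0$, and $v\otimes Y$ for the map $H\mapsto\langle Y,H\rangle v$. Bounds over $\mathcal B$ extend to matrices of rank $\mathcal O(r)$ by splitting them into pieces of rank $r$.

**Lemma 4.** *(i) $\sup_{H\in\mathcal B}\frac1m\sum_k|b_k^THb_k-\operatorname{tr}H|=O_P(1)$.*

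*(ii) $\|\mathcal W\|_{\mathcal B}=O_P(1)$. If a vector $v$, which may depend on $A$ and $B$, has $|v|_\infty=O_P(1)$ and $|v|_1\to0$, then $\|\mathcal W^*v\|_{(r)}\to0$.*

*Proof.* In (i), the summands have bounded subexponential norm. For fixed $H$ and large $C$, their average exceeds $C$ with probability at most $e^{-cCm}$. The set $\mathcal B$ has a $\frac12$-net of size $e^{\mathcal O(nr)}$ [20, Lemma 3.1]. A difference of two elements of $\mathcal B$ splits into two orthogonal pieces of rank at most $r$. Hence the supremum is at most $(1-1/\sqrt2)^{-1}$ times the maximum over the net.

For (ii), condition on $B$ and fix $v$. The function $A\mapsto\|A^TB_v\|_{(r)}$ is $\|B_v\|$-Lipschitz and has mean at most $2\sqrt{nr}\|B_v\|$. With probability at least $1-3^me^{-2m}$, it is at most $2(\sqrt{nr}+\sqrt m)\|B_v\|$ for all $v\in\{0,\pm1\}^m$.

Fix $a\in(0,1]$ and let $l=\lceil am\rceil$. By a union bound over supports, with probability tending to one, all such $v$ with at most $l$ nonzero entries satisfy

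$$\|B_v\|\le\sqrt l+\sqrt n+2\sqrt{l\log(em/l)}.$$

Their convex hull contains $\{|v|_\infty\le1,\ |v|_1\le a\}$. On this set we get $\|\mathcal W^*v\|_{(r)}\le C\sqrt{a\log(e/a)}+o(1)$. Take $a=1$ for the first claim and $a\to0$ for the second. □

The next lemma is the key step. After $\mathcal W$ or $\mathcal W^*$ has been applied once, the unexplored part of the operator is approximately a fresh rank-1 operator. We write $\mathcal W_A$ to display the dependence on $A$; the matrix $B$ never changes.

**Lemma 5.** *Let $\mathcal G$ be a $\sigma$-field for which $B$ is measurable and of which $A$ is independent. On an enlarged probability space, the following hold with $A'$ standard Gaussian.*

*(i) Let $E$ be a $\mathcal G$-measurable symmetric matrix of rank $\mathcal O(r)$, with $\|E\|_F=1$ and $\|E\|\to0$. There are $\xi\sim\mathcal N(0,I_m)$ and $A'$ such that $\mathcal G,\xi,A'$ are independent, $a_k^TEb_k=\|Eb_k\|\xi_k$, and*

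$$\mathcal W_A\simeq\xi\otimes E+\mathcal W_{A'}(I-E\otimes E).$$

*(ii) Let $e\in\mathbb R^m$ be $\mathcal G$-measurable, with $|e|_2=1$ and $|e|_\infty=O_P(1)$. There are a noise matrix $Z$ and $A'$ such that $\mathcal G,Z,A'$ are independent and*

$$\mathcal W_A\simeq e\otimes Z+(I-e\otimes e)\mathcal W_{A'}.$$

*Proof.* (i) Write $Eb_k=\|Eb_k\|q_k$ with $q_k$ a unit vector. Put $\xi_k=q_k^Ta_k$ and $a_k'=a_k+(\xi_k'-\xi_k)q_k$, where $\xi'$ is a fresh standard Gaussian vector. Given $\mathcal G$, the pair $(\xi,A')$ is standard Gaussian. Moreover,

$$((\mathcal W_A-\mathcal W_{A'})H)_k=(\xi_k-\xi'_k)\big(\langle E,H\rangle+\Delta_k\big),$$

where

$$\Delta_k=\big(b_k^TEHb_k-\operatorname{tr}EH\big)+(1-\|Eb_k\|)\,q_k^THb_k .$$

Apply Lemma 4(i) to $EH$ and $E^2$, whose Frobenius norms are at most $\|E\|$. The first term of $\Delta$ tends to zero in $|\cdot|_1$, uniformly over $H\in\mathcal B$, and

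$$\tfrac1m\sum_k(1-\|Eb_k\|)^2\le\tfrac1m\sum_k\big|\|Eb_k\|^2-1\big|\to0 .$$

Also $\frac1m\sum\|Hb_k\|^2\le\|B\|^2/m=O_P(1)$. Hence $|\Delta|_1\to0$ uniformly. Since $|\Delta_k|\le\|Hb_k\|+1$, we also have $|\Delta|_2=O_P(1)$ uniformly. Hölder's inequality gives

$$\tfrac1m\sum_k|\xi_k-\xi'_k||\Delta_k|\le|\xi-\xi'|_4\,|\Delta|_1^{1/2}|\Delta|_2^{1/2}\to0 .$$

Thus $\mathcal W_A-\mathcal W_{A'}\simeq(\xi-\xi')\otimes E$. Finally, $(\mathcal W_{A'}E)_k=\|Eb_k\|\xi_k'$, so $|\mathcal W_{A'}E-\xi'|_1\to0$.

(ii) Put $M_v=B_e^TB_v/m$. By Lemma 4(i), uniformly in $v$,

$$\|M_v-\langle e,v\rangle I\|_{(r)}=O_P(1)|v|_\infty. \tag{12}$$

In particular, $\|I-M_e^{1/2}\|_{(r)}\le\|I-M_e\|_{(r)}=O_P(1)$.

Take a polar decomposition $B_e/\sqrt m=OM_e^{1/2}$, where $O$ is $m\times n$ with orthonormal columns. Put $\Gamma=A^TO$ and $A'=A+O(\Gamma'-\Gamma)^T$, with $\Gamma'$ a fresh standard Gaussian matrix. Given $\mathcal G$, the pair $(\Gamma,A')$ is standard Gaussian. Let $Z,Z'$ be the noise matrices formed from $\Gamma,\Gamma'$. For $|v|_\infty\le1$,

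$$(\mathcal W_A-\mathcal W_{A'})^*v=\operatorname{sym}\Big[\frac{\Gamma-\Gamma'}{\sqrt m}\Big(M_v+(I-M_e^{1/2})\frac{O^TB_v}{\sqrt m}\Big)\Big].$$

By (12), the inner bracket differs from $\langle e,v\rangle I$ by $O_P(1)$ in $\|\cdot\|_{(r)}$. The factor in front of it has spectral norm $O_P(\sqrt{n/m})=O_P(r^{-1/2})$. Hence $\mathcal W_A-\mathcal W_{A'}\simeq e\otimes(Z-Z')$. In the same way, $\mathcal W_{A'}^*e=\operatorname{sym}(\Gamma'M_e^{1/2})/\sqrt m$ is within $O_P(r^{-1/2})$ of $Z'$ in $\|\cdot\|_{(r)}$. □

**Remark 1.** The errors in Lemma 5 vanish because $\|E\|\to0$ and $r\to\infty$. The effect that [1] observed for the mean of $\mathcal W^*y$ thus extends to the fluctuations of the operator along adaptively chosen directions.

We can now compute the error of every iterate. Condition (M) is not needed for this.

**Proposition 1.** *Let $\Sigma\in\mathcal P$ with $\nu_n\to\nu$, and fix $\eta>0$ and $s\ge0$. Put $\varepsilon_0=1$ and $\varepsilon_{t+1}=D(s+J_\eta(\varepsilon_t))$. For each fixed $t$ with $\varepsilon_0,\dots,\varepsilon_{t-1}>0$,*

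$$\|X^t\|\to0,\qquad\|X^t\|_F^2\to1-\varepsilon_t,\qquad\langle X^t,\Sigma\rangle\to1-\varepsilon_t .$$

*In particular, both $\hat\varepsilon_t$ and $\|X^t-\Sigma\|_F^2$ tend to $\varepsilon_t$.*

*Proof.* It suffices to prove the claim along a further subsequence of any subsequence. Generate the bits from i.i.d. uniform variables $U_k$ on $[-1,1]$, with $y_k=1$ exactly when $U_k\le\theta(a_k^T\Sigma b_k)$.

*Step 1: a representation of $\mathcal W$.* We maintain finite orthonormal families $(E_i)$ and $(e_j)$, standard Gaussian vectors $\xi_i$ and noise matrices $Z_j$, indexed from 1, such that

$$\mathcal W\simeq\sum_i\xi_i\otimes E_i+\sum_je_j\otimes Z_j+P_e\mathcal W_{A'}P_E. \tag{13}$$

Here $P_e$ and $P_E$ project onto the orthogonal complements of the two families. The objects $B,(U_k),Z_0,(\xi_i),(Z_j),A'$ are all independent, and $\mathcal G$ is generated by all of them except $A'$. The $E_i$ and $e_j$ satisfy the hypotheses of Lemma 5. Initially the families are empty and $A'=A$.

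Composition with $P_e$ and $P_E$ preserves $\simeq$. Indeed, $P_e$ has norm $O_P(1)$ for $|\cdot|_1$, and $P_E$ raises the rank by only $\mathcal O(r)$.

Suppose that $\tilde X$ is $\mathcal G$-measurable and symmetric, with rank at most $r$ and $\|\tilde X\|\to0$. Suppose also that its inner products with itself and the $E_i$ converge to constants. We *add* $\tilde X$ as follows. If $\|P_E\tilde X\|_F\to0$, we do nothing. Otherwise we append $E=P_E\tilde X/\|P_E\tilde X\|_F$ and apply Lemma 5(i) to $A'$. The new $\xi$ has $\langle e_j,\xi\rangle\sim\mathcal N(0,1/m)$, so $P_e\xi$ may be replaced by $\xi$, and (13) persists. In either case, $\|\tilde X-\sum d_iE_i\|_F\to0$ for some constants $d_i$.

A bounded $\mathcal G$-measurable vector with convergent inner products is added in the same way, using Lemma 5(ii) and $\langle E_i,Z\rangle\sim\mathcal N(0,1/m)$.

By Lemma 4(ii) and $\|Z_j\|_{(r)}=O_P(1)$, the representation (13) has two consequences. Neither requires measurability with respect to $\mathcal G$. If $X$ has rank at most $r$ and $\|X-\sum d_iE_i\|_F\to0$, then

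$$\Big|\mathcal WX-\sum_id_i\xi_i-\sum_j\langle Z_j,X\rangle e_j\Big|_1\to0. \tag{14}$$

If $|u|_\infty=O_P(1)$ and $|u-\sum c_je_j|_1\to0$, then

$$\Big\|\mathcal W^*u-\sum_i\langle\xi_i,u\rangle E_i-\sum_jc_jZ_j\Big\|_{(r)}\to0. \tag{15}$$

*Step 2: the bits.* First add $\Sigma$, so that $E_1=\Sigma$ and $a_k^T\Sigma b_k=\|\Sigma b_k\|\xi_{1k}$. Let $\tilde y_k=1$ if $U_k\le\theta(\xi_{1k})$ and $\tilde y_k=-1$ otherwise. Since $\|\Sigma b_k\|\to1$ and dilation is continuous in $L^1_{\rm loc}$,

$$\mathbb E|y-\tilde y|_1=\mathbb E\big|\theta(\|\Sigma b_1\|g)-\theta(g)\big|\to0 .$$

We prove by induction that $\|X^t\|\to0$ and that there are constants $d_i$, depending on $t$, with

$$\Big\|X^t-\sum d_iE_i\Big\|_F\to0,\quad\Big|z^t-\sum d_i\xi_i\Big|_1\to0,\quad d_1=\sum d_i^2=1-\varepsilon_t. \tag{16}$$

This implies the proposition. For $t=0$, take $d=0$. Now assume (16) and $\varepsilon_t>0$, and write $J_t=J_\eta(\varepsilon_t)$.

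*Step 3: the matrix $Y^t$.* Put $V_k=\sum d_i\xi_{ik}$ and $V'_k=\xi_{1k}-V_k$. By (16), the triples $(V_k,V'_k,\tilde y_k)$ are i.i.d. copies of $(V,V',y)$ at level $\varepsilon_t$. Let $\tilde u^t_k=\ell_{\varepsilon_t}(V_k,\tilde y_k)$. For $\varepsilon$ near $\varepsilon_t$, the function $\ell_\varepsilon$ is bounded, Lipschitz in $v$, and continuous in $\varepsilon$ uniformly in $v$. Hence $|u^t|_\infty=O_P(1)$ and $|u^t-\tilde u^t|_2\to0$.

The inner products among $\tilde u^0,\dots,\tilde u^t$ converge by the law of large numbers. We may therefore add $\tilde u^t$, and its coefficients satisfy $\sum c_j^2=J_t$. Regressing $\xi_{ik}$ on $(V_k,V'_k)$ and using Lemma 1(ii) gives

$$\langle\xi_i,u^t\rangle\to J_t(\mathbf 1_{i=1}-d_i).$$

By (15), $\mathcal W^*u^t$ equals $J_t(\Sigma-X^t)+\sum c_jZ_j$ up to an error that vanishes in $\|\cdot\|_{(r)}$. With $\gamma=J_t+s$, it follows that $\|Y^t-\tilde Y\|_{(r)}\to0$, where

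$$\tilde Y=\Sigma+\gamma^{-1/2}Z,\qquad Z=\gamma^{-1/2}\Big(\sqrt sZ_0+\sum_jc_jZ_j\Big).$$

The coefficients are constants, so $Z$ is exactly a noise matrix.

*Step 4: the vector $z^{t+1}$.* Let $\tilde X^{t+1}=\mathcal F_\gamma(\tilde Y)$, which is $\mathcal G$-measurable. Lemma 3(iii) gives $\|X^{t+1}-\tilde X^{t+1}\|_F\to0$. By Lemma 3(i) and (iv), we may add $\tilde X^{t+1}$ along a subsequence. This gives $\|X^{t+1}\|\to0$ and the first and third parts of (16) at time $t+1$.

The matrix $Z_j-c_j\gamma^{-1/2}Z$ is independent of $Z$, so its inner product with $\tilde X^{t+1}$ is $O_P(m^{-1/2})$. Using Lemma 3(i) once more,

$$\langle Z_j,X^{t+1}\rangle=c_j\langle\tilde Y-\Sigma,\tilde X^{t+1}\rangle+o_P(1)=c_j\langle Y^t-X^{t+1},X^{t+1}\rangle+o_P(1).$$

The last sum in (14) is thus asymptotically the term subtracted in (7). This proves the second part of (16). □

The preceding results combine into the main theorem of this section.

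**Theorem 1.** *Assume (3), and let $\theta$ be known and satisfy $\mu\ne0$ and (M).*

*(a) For every $\delta\in(0,1)$ there are $\eta$ and $T$, depending only on $\theta,\alpha,\delta$, such that*

$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal P}\big(\mathbb E\|\hat X-\Sigma\|_F^2-\varepsilon(\Sigma)\big)\le\delta .$$

*(b) Let $\Lambda\in\mathcal P$ be any sequence of diagonal matrices, and let $\Sigma=Q\Lambda Q^T$ with $Q$ Haar distributed. Every estimator $\check X$ based on $(y,A,B)$, even one that knows $\Lambda$, has*

$$\mathbb E\|\check X-\Sigma\|_F^2\ge\varepsilon(\Lambda)-o(1).$$

*(c) The minimax risk $\inf_{\check X}\sup_{\Sigma\in\mathcal P}\mathbb E\|\check X-\Sigma\|_F^2$ converges to the solution $\varepsilon_\alpha$ of (1).*

*Proof.* In (a) and (b) we may assume $\nu_n\to\nu$. Then $\varepsilon(\Sigma)\to\varepsilon(1,0)$ by Lemma 2(i).

(a) Choose $\eta$ and $T$ by Lemma 2(iii) with $(\beta,s)=(1,0)$. If $\nu$ is degenerate, then $\varepsilon_1=0$, so with probability tending to one the run stops at $t=1$, and its error tends to zero. Otherwise Proposition 1 applies to every $t\le T$. The selected iterate then has squared error at most

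$$\max(\delta,\min_{t\le T}\varepsilon_t)+o_P(1)\le\varepsilon(1,0)+\delta+o_P(1).$$

Projection does not increase the error and bounds its square by 4, so we may take expectations.

(b) We may assume that $\nu$ is nondegenerate and that the Bayes risk converges to some $\varepsilon^*$. Proposition 1 holds for every deterministic sequence of matrices $Q$. It therefore holds uniformly in $Q$, and hence for Haar $Q$.

We first bound the information in the bits. By the chain rule,

$$I(\Sigma;y|A,B)=\sum_{k<m}\Big(H(y_{k+1}|y_1,\dots,y_k,A,B)-\mathbb E\,h(\theta(a_1^T\Sigma b_1))\Big).$$

Let $k=\lfloor\beta m\rfloor$ with $\beta\in(0,1)$, and run (7) with $s=0$ on the first $k$ bits. This replaces $D(\gamma)$ by $D(\beta\gamma)$. Write $(a,b)=(a_{k+1},b_{k+1})$. Given $\Sigma,X^t,b$, the pair $(a^T\Sigma b,a^TX^tb)$ is Gaussian. Its covariances are quadratic forms in $b$ whose variances vanish, because $\|\Sigma\|,\|X^t\|\to0$. By Proposition 1 they converge to the covariances of $(V+V',V)$ at level $\varepsilon_t$.

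It follows that $(a^TX^tb,y_{k+1})$ converges in law to $(V,y)$, and $a^T\Sigma b$ converges to $g$ in total variation. Bound the conditional entropy by the logarithmic loss of the predictor with mean $c\,\theta_{\varepsilon_t}(a^TX^tb)$, where $0<c<1$. This loss is bounded and continuous, and its limit is at most $\mathbb E\,h(\theta_{\varepsilon_t}(V))+\log(1/c)$. Letting $c\to1$, the $k$th summand has upper limit at most $K(\varepsilon_t)$. Lemma 2(iii) and the reverse Fatou lemma give

$$\limsup\tfrac1mI(\Sigma;y|A,B)\le\int_0^1K(\varepsilon(\beta,0))\,d\beta. \tag{17}$$

Next we use the I-MMSE identity [21]. For a square-integrable random vector $x$ and an independent standard Gaussian vector $w$, it states that

$$\frac{d}{dq}I(x;\sqrt q\,x+w)=\tfrac12\mathbb E\big\|x-\mathbb E[x|\sqrt q\,x+w]\big\|^2 .$$

Observing $R_s$ corresponds to $q=ms$. For $\bar s>0$, Lemma 3(ii) thus gives

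$$\liminf\tfrac1mI(\Sigma;R_{\bar s})\ge\tfrac12\int_0^{\bar s}D. \tag{18}$$

The Bayes risk given $(y,A,B,R_s)$ has upper limit at most $\varepsilon^*$. By Proposition 1 and Lemma 2(iii), the upper limit is also at most $\varepsilon(1,s)$. Applying the identity conditionally on $(y,A,B)$, we get

$$\limsup\tfrac1mI(\Sigma;R_{\bar s}|y,A,B)\le\tfrac12\int_0^{\bar s}\min(\varepsilon^*,\varepsilon(1,s))\,ds. \tag{19}$$

To compare these bounds, consider the function

$$\tfrac12\int_0^\gamma D+\beta K(\varepsilon)-\tfrac12(\gamma-s)\varepsilon$$

of the four variables $\beta,s,\gamma,\varepsilon$. By Lemma 1(iii), its partial derivatives in $\gamma$ and $\varepsilon$ vanish at $\gamma=\gamma(\beta,s)$, $\varepsilon=\varepsilon(\beta,s)$. Follow these solutions as $(\beta,s)$ moves from $(0,0)$ to $(1,0)$ and then to $(1,\bar s)$. By Lemma 2, all four coordinates are continuous and monotone, and the function starts from zero. Writing $\bar\gamma,\bar\varepsilon$ for the terminal values, the chain rule gives

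$$\int_0^1K(\varepsilon(\beta,0))\,d\beta+\tfrac12\int_0^{\bar s}\varepsilon(1,s)\,ds=\tfrac12\int_0^{\bar\gamma}D+K(\bar\varepsilon)-\tfrac12(\bar\gamma-\bar s)\bar\varepsilon. \tag{20}$$

Since $I(\Sigma;R_{\bar s})\le I(\Sigma;y|A,B)+I(\Sigma;R_{\bar s}|y,A,B)$, relations (17)–(20) yield

$$\tfrac12\int_0^{\bar s}(\varepsilon(1,s)-\varepsilon^*)_+\,ds\le\tfrac12\int_{\bar s}^{\bar\gamma}D+K(\bar\varepsilon)\le\frac1{2\alpha}\log\frac{\bar\gamma}{\bar s}+K(\bar\varepsilon).$$

As $\bar s\to\infty$, the right side tends to zero, by Lemma 2(ii) and $\bar\varepsilon\le1/(\alpha\bar s)$. The continuous integrand on the left must therefore vanish identically. Hence $\varepsilon^*\ge\varepsilon(1,0)$.

(c) By concavity of $\psi$,

$$D(\gamma)\le D_{\rm flat}(\gamma):=\frac{\psi(\alpha\gamma)}{\alpha\gamma}=1-\Big(1-\frac1{2\alpha\gamma}\Big)_+^2. \tag{21}$$

Equality holds for $\lambda_1=\dots=\lambda_r=r^{-1/2}$, and this spectrum belongs to $\mathcal P$. Lemma 2(i) then gives $\sup_{\mathcal P}\varepsilon(\Sigma)\to\varepsilon_\alpha$. Now apply (a) and (b). □

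## 4. STANDARD QUANTIZERS

In this section, each measurement receives independent $\mathcal N(0,\sigma^2)$ noise before its sign is taken, and the sign is flipped with probability $p$. The values $\sigma\ge0$ and $0\le p<1/2$ are known. Then $\theta_\varepsilon(v)=(1-2p)(2\Phi(v/\sqrt{\varepsilon+\sigma^2})-1)$ and

$$J(\varepsilon)=\frac1{\varepsilon+\sigma^2}\,\mathbb E\,j\Big(\frac{V}{\sqrt{\varepsilon+\sigma^2}}\Big),\qquad j(x)=\frac{4(1-2p)^2\phi(x)^2}{1-(1-2p)^2(2\Phi(x)-1)^2}. \tag{22}$$

We verify (M) and remove the restriction $\|\Sigma\|\le\rho$ from the minimax result.

**Lemma 6.** *The function $t\mapsto j(\sqrt t)$ is convex on $[0,\infty)$ and decreases to zero. Consequently, (M) holds.*

*Proof.* Let $\vartheta$ be uniform on $[0,\pi/4]$. Polar coordinates give $(2\Phi(\sqrt t)-1)^2=1-\mathbb E\,e^{-t/(2\cos^2\vartheta)}$. Hence $1/j(\sqrt t)$ is proportional to $\mathbb E\,e^{tU}$, where $U=1-1/(2\cos^2\vartheta)\in[0,\frac12]$ with probability $(1-2p)^2$, and $U=1$ otherwise. So $j(\sqrt t)$ decreases to zero.

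Convexity is equivalent to $\mathbb E_t[U^2]\le2(\mathbb E_tU)^2$ under the law tilted by $e^{tU}$. Let $q=\mathbb P_t(U=1)$ and $a=\mathbb E_t[U|U\le\frac12]$. Tilting increases this conditional mean, so $a\ge1-2/\pi>1/3$. Since $\mathbb E_t[U^2]\le q+(1-q)a/2$,

$$2(\mathbb E_tU)^2-\mathbb E_t[U^2]\ge q^2+q(1-q)\big(\tfrac72a-1\big)+(1-q)^2a\big(2a-\tfrac12\big)\ge0 .$$

Finally, $\varepsilon/(\varepsilon+\sigma^2)$ is nondecreasing in $\varepsilon$, and the variance of $V/\sqrt{\varepsilon+\sigma^2}$ is decreasing. This gives (M). □

Large eigenvalues cause the bias found in [1]. There are few of them, so they can be corrected with a vanishing fraction of the bits. Let $\mathcal L$ be the set of nonincreasing nonnegative sequences $l=(l_1,l_2,\dots)$ with $\sum l_i^2\le1$. It is compact in the supremum norm, because $l_i\le i^{-1/2}$.

**Lemma 7.** *Fix an integer $N\ge1$. From $m_0=\lceil\sqrt{mn}\rceil$ bits, one eigendecomposition and a finite table, one can compute a matrix $\bar\Sigma$ with spectrum in $\mathcal L$ such that $\mathbb P(\|\bar\Sigma-\Sigma\|>1/N)\to0$, uniformly over PSD $\Sigma$ with $\|\Sigma\|_F=1$.*

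*Proof.* For $l\in\mathcal L$, put $l_0=(1+\sigma^2-\sum_{i\ge1}l_i^2)^{1/2}$. Let $g_0=1$, let $g_1,g_2,\dots$ be i.i.d. standard Gaussian, and define

$$\Omega_l=\Big(\sum_{i\ge0}l_i^2g_i^2\Big)^{1/2},\qquad\Psi_i(l)=(1-2p)\sqrt{2/\pi}\;\mathbb E[l_ig_i^2/\Omega_l].$$

Lemma 1 of [1], specialized to our quantizer, states that $S=\mathbb E[y_ka_kb_k^T]$ has the eigenvectors of $\Sigma$ and the eigenvalues $\Psi_i(\lambda)$, $i\ge1$. Let $\hat S$ be the symmetrized empirical mean over $m_0$ bits. Bernstein's inequality and a net of the sphere give $\|\hat S-S\|=O_P(\sqrt{n/m_0})\to0$, uniformly in $\Sigma$.

By Cauchy–Schwarz, for any two such sequences, ordered or not,

$$\sum_{i\ge0}\Psi_i(l)\,l_i'\le\sum_{i\ge0}\Psi_i(l')\,l'_i, \tag{23}$$

with equality only if $l=l'$. Taking $l'$ to be $l$ with two entries exchanged shows that $l_i>l_j$ implies $\Psi_i(l)>\Psi_j(l)$ for $i,j\ge1$. Also $\Psi_i(l)^2\le\mathbb E[l_i^2g_i^2/\Omega_l^2]$, so $\Psi=(\Psi_i)_{i\ge1}$ maps $\mathcal L$ into itself.

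The variable $\Omega_l^2=1+\sigma^2+\sum_{i\ge1}l_i^2(g_i^2-1)$ is continuous in $L^2$ as a function of $l\in\mathcal L$. So $\Psi$ is continuous, by dominated convergence. It is also injective. If $\Psi(l)=\Psi(l')$, we may assume $\Psi_0(l)\ge\Psi_0(l')$, and this forces equality in (23).

Take a finite $\zeta$-net of $\mathcal L$ consisting of finitely supported sequences. Choose $\hat l$ in the net so that $\Psi(\hat l)$ is closest to the sequence of positive parts of the ordered eigenvalues of $\hat S$. Let $\bar\Sigma$ have eigenvalues $\hat l$ and the eigenvectors of $\hat S$.

We claim that for small enough $\zeta$, $\|\hat S-S\|\le\zeta$ implies $\|\bar\Sigma-\Sigma\|\le1/N$. Otherwise take counterexamples with $\zeta\to0$ and $\lambda\to l$ in $\mathcal L$. Compactness and injectivity give $\hat l\to l$. By the order property, there is a continuous $F:\mathbb R\to\mathbb R$ with $F(0)=0$ and $F(\Psi_i(l))=l_i$ for all $i\ge1$. Then $\|\Sigma-F(S)\|\to0$ and $\|\bar\Sigma-F(\hat S)\|\to0$. Polynomial approximation gives $\|F(S)-F(\hat S)\|\to0$, a contradiction. □

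**Theorem 2.** *Assume (3) and a standard quantizer with known $\sigma$ and $p$. Then*

$$\inf_{\check X}\ \sup_{\Sigma\succeq0,\ \operatorname{rank}\Sigma\le r,\ \|\Sigma\|_F=1}\mathbb E\|\check X-\Sigma\|_F^2\ \to\ \varepsilon_\alpha ,$$

*where $\varepsilon_\alpha$ solves (1) with $J$ from (22). For each fixed $\delta\in(0,1)$, a polynomial-time estimator has maximal risk at most $\varepsilon_\alpha+2\delta+o(1)$. Moreover,*

$$\varepsilon_\alpha=1\iff\alpha\le\frac{\pi(1+\sigma^2)}{4(1-2p)^2}.$$

*As $\alpha\to\infty$, we have $\alpha\sqrt{\varepsilon_\alpha}\to\sqrt{2\pi}/\int_{\mathbb R}j$ if $\sigma=0$, and $\alpha\varepsilon_\alpha\to\sigma^2/\mathbb E\,j(g/\sigma)$ if $\sigma>0$.*

*Proof.* The lower bound follows from Theorem 1(c) and Lemma 6.

*Step 1: the estimator.* Compute $\bar\Sigma$ by Lemma 7. Let $\Pi$ project onto its top $N$ eigenvectors, and put $L=\Pi\bar\Sigma$ and $\Sigma'=(I-\Pi)\Sigma(I-\Pi)$. The matrix $\Sigma'$ is PSD of rank at most $r$. When $\|\bar\Sigma-\Sigma\|\le1/N$,

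$$\|\Sigma-L-\Sigma'\|_F\le\sqrt{2/N},\qquad\|\Sigma'\|\le2/\sqrt N. \tag{24}$$

Use the remaining $m-m_0$ measurements as follows. Given $\bar\Sigma$, the known offsets $x_k=a_k^TLb_k$ are i.i.d. and independent of the projected vectors $(I-\Pi)a_k$ and $(I-\Pi)b_k$. Run (7) in dimension $n-N$ with these projected vectors, with $s=0$ and three changes:

- Set $\hat\varepsilon_t=1-\|L\|_F^2-\|X^t\|_F^2$.
- Evaluate $\ell$ at $x_k+z^t_k$.
- Replace the expectations in (6) by averages over the points $x_k+z_k^t$.

Stop and select an iterate as before, add $L$, and project onto the unit ball.

We shall choose $\eta$ and $T$ independently of $N$. Suppose that no $N$ gives the claimed risk bound. Then there is a subsequence with $N\to\infty$ and $N=o(n)$, and there are deterministic pairs $(\Sigma,\bar\Sigma)$ satisfying (24), for which the conditional risk exceeds $\varepsilon_\alpha+2\delta$. We derive a contradiction.

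*Step 2: the recursion with offsets.* Pass to a further subsequence along which $\|\Sigma'\|_F^2\to\omega$, the measures $\nu_n$ of $\Sigma'$ converge, and $\|Lb_1\|^2$ converges in law. By (24), $\|L\|_F^2\to1-\omega$. If $\omega=0$, the run stops at once and its error tends to zero. So let $\omega>0$.

The variables $\|Lb_1\|^2$ are bounded in $L^2$. The limit law of $x_k$ is therefore a scale mixture of centered Gaussians with variance $1-\omega$. By quantile coupling, choose i.i.d. $\tilde x_k$ with this law such that $|x-\tilde x|_1\to0$.

We check the proof of Proposition 1 in this setting. Include both sets of offsets in $\mathcal G$, and take $E_1=\Sigma'/\|\Sigma'\|_F$. Step 1 of that proof is unaffected. In its Step 2, generate $\tilde y_k$ from $\theta(\tilde x_k+\sqrt\omega\,\xi_{1k})$. By (24), this argument differs from $a_k^T\Sigma b_k$ by $o_P(1)$. It has a density, and $\theta$ has at most one discontinuity, so $|y-\tilde y|_1\to0$.

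The last part of (16) becomes $\sqrt\omega\,d_1=\sum d_i^2=\omega-\varepsilon_t$. In Step 3 of that proof, put

$$V_k=\tilde x_k+\sum_id_i\xi_{ik},\qquad V_k'=\sqrt\omega\,\xi_{1k}-\sum_id_i\xi_{ik}.$$

Then $V_k'\sim\mathcal N(0,\varepsilon_t)$ is independent of the pair $(\tilde x_k,V_k)$. The empirical averages in (6) converge to expectations under this law of $V$, because the integrands are bounded and Lipschitz. Let $J^x$ and $J_\eta^x$ denote (4) and (6) for this law. The computation in Lemma 1(ii), conditional on $(\tilde x_k,V_k)$, gives

$$\langle\xi_i,u^t\rangle\to J^x_\eta(\varepsilon_t)\big(\sqrt\omega\,\mathbf 1_{i=1}-d_i\big),\qquad|u^t|_2^2\to J_\eta^x(\varepsilon_t).$$

Hence $Y^t$ is again close to $\Sigma'$ plus a scaled noise matrix. The proof of Lemma 3 applies to $\Sigma'$ with $\omega-D$ in place of $1-D$, so Step 4 is unchanged. We conclude that $\hat\varepsilon_t$ and $\|L+X^t-\Sigma\|_F^2$ both tend to $\varepsilon_t$, where

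$$\varepsilon_0=\omega,\qquad\varepsilon_{t+1}=D(J^x_\eta(\varepsilon_t)),$$

as long as the earlier values are positive.

*Step 3: offsets can only help.* The new $V$ is a Gaussian scale mixture with variance $1-\varepsilon$. Lemma 6 and Jensen's inequality, applied to the mixing variance, give $J^x(\varepsilon)\ge J(\varepsilon)$.

Since $j$ vanishes at infinity, adding $\eta$ to its denominator changes it uniformly little. Using $J_\eta^x\ge\mathbb E[w_\varepsilon\theta'_\varepsilon]$, we get $J_\eta^x\ge J-\kappa_\eta$ for $\varepsilon\ge\delta$. Here $\kappa_\eta\to0$ as $\eta\to0$, uniformly over the offset laws. By (21), for small $\eta$ and $\varepsilon_t\ge\delta$,

$$\varepsilon_{t+1}\le D_{\rm flat}(J(\varepsilon_t)-\kappa_\eta).$$

The function $\varepsilon-D_{\rm flat}(J(\varepsilon))$ is bounded below by a positive constant on $[\varepsilon_\alpha+\delta,1]$. So there are $\eta$ and $T$, depending only on $\sigma,p,\alpha,\delta$, for which some $t\le T$ has $\varepsilon_t\le\varepsilon_\alpha+\delta$. As in Theorem 1(a), the conditional risk is then at most $\varepsilon_\alpha+\delta+o(1)$. This is the desired contradiction.

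*Step 4: the constants.* Equation (1) has the root 1 exactly when $2\alpha J(1)\le1$, and $J(1)=2(1-2p)^2/(\pi(1+\sigma^2))$. As $\alpha\to\infty$, the bound $J\ge\mu^2$ and (1) give $\varepsilon_\alpha\to0$ and $\alpha\varepsilon_\alpha J(\varepsilon_\alpha)\to1$. By (22), as $\varepsilon\to0$, we have $\sqrt\varepsilon J(\varepsilon)\to\int j/\sqrt{2\pi}$ if $\sigma=0$, and $J(\varepsilon)\to\mathbb E\,j(g/\sigma)/\sigma^2$ if $\sigma>0$. □

**Remark 2.** For error-free bits, $\sqrt{2\pi}/\int j=1.387\ldots$. This is the constant in the Opper–Haussler learning curve [5] for a halfspace in $nr$ dimensions. The first iterate of (7) shrinks the eigenvalues of the matrix $\mathcal W^*y$ used in [1]. For equal eigenvalues, its limiting squared error is $1-(1-\pi/(4\alpha))_+^2$. One step thus reaches the optimal threshold $\pi/4$, but its squared error decays only as $\pi/(2\alpha)$. The later steps reduce this to $(1.387\ldots/\alpha)^2$.

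## 5. CONCLUSIONS

We have found the exact minimax error of 1-bit PSD matrix recovery from rank-1 measurements, for growing sublinear rank and the standard quantizers with known noise levels. Equal eigenvalues are least favorable, and the limit is attained in polynomial time up to any fixed tolerance. When the spectral norm tends to zero, one iteration is optimal for every spectrum simultaneously. The results are asymptotic and give no rate of convergence in $n$. Bounded rank, unknown quantizers, and optimality for quantizers that violate (M) are not treated here.
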